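# Simpler Proofs for Pure-Past Action Masking

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the two theorems on Pure-Past Action Masking (PPAM) due to Varricchione et al. (2024). The main theorem reduces learning under a non-Markovian mask to learning a Markovian policy in a product MDP. We obtain the reduction and the existence of an optimal policy together, from one inequality, using no optimality theorem for MDPs and no fixed-point theorem. The second theorem says that masks can reproduce shields. We derive it from one identity for the "since" operator, in place of the theory of counter-free automata.

## 1 Introduction

A reinforcement learning (RL) agent can be kept safe by withholding dangerous actions from it. Which actions are dangerous often depends on earlier events. *Shields* (Alshiekh et al. 2018) handle this dependence by solving a game built from a formula of Linear-time Temporal Logic (LTL). *Pure-Past Action Masking* (Varricchione et al. 2024) instead gives each action a precondition in Pure-Past LTL (PPLTL).

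Varricchione et al. prove that optimal masked policies can be learned in a product MDP (their Theorem 1), and that every shield can be replaced by a mask (their Theorem 2). Both proofs rest on outside results. The first needs the existence of optimal Markovian policies in discounted MDPs (Puterman 1994). The second needs the counter-freeness of automata built from LTL, and Zuck's (1986) translation of counter-free automata into PPLTL, which uses the Krohn–Rhodes decomposition.

In this paper, we prove both theorems from the definitions. For the main theorem, we score each product state by the best return that any safe policy obtains from *any history leading to that state*, and act greedily on these scores. There is then no need to show that such histories have equal optimal values, or to turn a history-dependent policy into a Markovian one. For the second theorem, we show directly that finitely many PPLTL formulas record everything about a history that matters to a given LTL formula.

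## 2 Background

We first fix notation for MDPs and shields.

### 2.1 Markov Decision Processes

An MDP $M=(S,s_0,Act,A,Tr,R,\gamma)$ has finite sets $S$ of states and $Act$ of actions, an initial state $s_0$, available actions $A(s)\subseteq Act$, transition probabilities $Tr$, rewards $R(s,a,s')$, and a discount factor $\gamma\in[0,1)$. A *policy* assigns to each sequence of states a distribution over the actions available in its last state. It is *Markovian* if it depends only on that state. Its *value* is the expected return $\mathbb E[\sum_t\gamma^t r_t]$ from $s_0$, and it is *optimal* if no policy has a greater value.

### 2.2 Shields

Let $L$ be a finite set of observations, and let $\varphi$ be an LTL formula over $L\cup Act$ that defines a safety property. A (preemptive) shield is built from two deterministic finite automata over $L\times Act$, each with a set of *safe* states:

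- The *abstraction*, with states $Q_{\mathcal M}$, stays safe along every run of the MDP.
- The *safety automaton* of $\varphi$ (Kupferman and Vardi 2001) is safe after a finite word exactly when that word extends to a model of $\varphi$.

The automata define a game. In each round the environment picks an observation $o$, the agent picks an action $a$, and both automata read $(o,a)$. The agent loses if at some point the abstraction is safe and the safety automaton is not. The shield allows $a$ exactly when the agent has a winning strategy after playing it. It is a shield *for* $\varphi$ if the initial position is winning. In that case, every run of the MDP that obeys the shield keeps both automata safe, and so satisfies $\varphi$.

## 3 Pure-Past Linear-time Temporal Logic

PPLTL formulas are built from a finite set $Prop$ of fluents using Boolean connectives, $\ominus$ ("yesterday") and $\mathcal S$ ("since"). A trace is a non-empty sequence of subsets of $Prop$. At instant $i$ of a trace:

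- $\ominus\psi$ holds iff $i>0$ and $\psi$ holds at $i-1$;[^1]
- $\alpha\,\mathcal S\,\beta$ holds iff $\beta$ holds at some *witness* $j\le i$ and $\alpha$ holds throughout $(j,i]$.

For finite $\tau$, we write $\tau\models\psi$ if $\psi$ holds at the last instant. Separating the cases $j=i$ and $j<i$ gives

$$\alpha\,\mathcal S\,\beta\;\equiv\;\beta\vee\big(\alpha\wedge\ominus(\alpha\,\mathcal S\,\beta)\big).\tag{1}$$

Let $\Phi$ be a finite set of formulas closed under subformulas, and put $val(\tau)=\{\psi\in\Phi:\tau\models\psi\}$. When a letter $\ell$ is appended to $\tau$, we can evaluate $\Phi$ bottom-up. Fluents are read from $\ell$, connectives are applied to values already computed, $\ominus\psi$ is read from $val(\tau)$, and $\mathcal S$ is evaluated by (1). This defines a function $up$ with

$$val(\tau\ell)=up(val(\tau),\ell).\tag{2}$$

[^1]: Varricchione et al. also make $\ominus\psi$ true at instant $0$ when $\psi$ is a contradiction. The difference is immaterial. In Section 4 it affects only the initial product state, and in Section 5 our $\ominus\psi$ can be written as their $\ominus\psi\wedge\ominus\top$.

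## 4 Pure-Past Action Masking

In this section, we prove the main theorem. The definitions and assumptions are those of Varricchione et al. (2024).

**Definition 1 (PPAM Learning Problem)** *An instance consists of an MDP $M$ and a mask, which gives a PPLTL formula $\varphi_a$ for each $a\in Act$. The MDP state and the set of true fluents start at $(s_0,\ell_0)$ and evolve jointly, according to unknown probabilities $P(s',\ell'\mid s,\ell,a)$.*

An action $a$ is *permitted* after a history $h=(s_0,\ell_0)\dots(s_n,\ell_n)$ if $a\in A(s_n)$ and $\ell_0\dots\ell_n\models\varphi_a$. We consider only histories that can be generated by permitted actions, and each of them is assumed to have a permitted action.

A *safe policy* $\rho$ assigns to each history a distribution over its permitted actions. Let $J_\rho(h)$ be its expected return from $h$ onwards, with discounting starting at $h$. Its value $J_\rho$ is this return from the initial history. A *solution* is a safe policy of maximal value.

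Let $\Phi$ consist of the fluents and all subformulas of the formulas $\varphi_a$.

**Definition 2 (Product MDP)** *The product has states $S\times2^\Phi$, initial state $x_0=(s_0,val(\ell_0))$, discount factor $\gamma$, and available actions*

$$A'(s,v)=\{a\in A(s):\varphi_a\in v\}.$$

*On action $a$ in state $(s,v)$, it draws $(s',\ell')$ from $P(\cdot\mid s,v\cap Prop,a)$, pays $R(s,a,s')$, and moves to $(s',up(v,\ell'))$.*

Call the product state $[h]=(s_n,val(\ell_0\dots\ell_n))$ the *summary* of $h$. By (2), the agent can maintain it without knowing $P$ or $R$. Moreover, (2) and Definition 2 give:

> $(\ast)$ The actions permitted after $h$ are those in $A'([h])$. For each of them, the reward and the next summary are distributed as the reward and the next state of the product at $[h]$.

Thus the summaries are exactly the reachable product states. Any product policy $\pi$ can be run on the successive summaries of a history, and we call the resulting policy $\hat\pi$ its *lift*. For Markovian $\pi$, this is just $\hat\pi(h)=\pi([h])$. By $(\ast)$, the lift is safe, and step by step it generates the same distribution of summaries, actions and rewards as $\pi$. So $\pi$ has value $J_{\hat\pi}$.

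**Theorem 1** *For every PPAM learning problem, the product MDP has an optimal policy that is Markovian and deterministic. The two problems have the same optimal value, and a product policy is optimal if and only if its lift is a solution. In particular, learning any optimal Markovian policy of the product solves the PPAM learning problem.*

*Proof.* For each reachable product state $x$, let

$$W(x)=\sup\{J_\rho(h):\rho\text{ is safe and }[h]=x\}.$$

Then $|W|\le\max|R|/(1-\gamma)$. For $a\in A'(x)$, let $Q(x,a)=\mathbb E[r+\gamma W(x')]$, where $r$ and $x'$ are the reward and next state of the product. Choose $f(x)$ to maximise $Q(x,\cdot)$ over the finite non-empty set $A'(x)$.

Let $\rho$ be safe and $[h]=x$. The next history $h'$ satisfies $J_\rho(h')\le W([h'])$ by the definition of $W$. So, by $(\ast)$,

$$J_\rho(h)=\sum_a\rho(h)(a)\,\mathbb E[r+\gamma J_\rho(h')\mid h,a]\;\le\;\sum_a\rho(h)(a)\,Q(x,a)\;\le\;Q(x,f(x)).$$

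Taking the supremum gives $W(x)\le Q(x,f(x))$. Applying this $n$ times along the run of $f$ in the product gives

$$W(x_0)\le\mathbb E_f\Big[\sum_{t<n}\gamma^t r_t+\gamma^nW(x_n)\Big].$$

As $W$ is bounded, the right side tends to the value of $f$. Hence $J_\rho\le W(x_0)\le J_{\hat f}$ for every safe $\rho$, so $\hat f$ is a solution. Letting $\rho$ range over lifts shows that $f$ is optimal in the product. The optimal values therefore agree, and the equivalence follows because lifting preserves value. □

A history can be read back from its successive summaries, so every safe policy is the lift of some product policy. No optimal safe policy is therefore lost in the reduction. The proof also applies unchanged to countable $S$ with bounded rewards. The overhead is the same as in the original construction: $|\Phi|$ extra Boolean features, and a factor of at most $2^{|\Phi|}$ in the number of states.

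## 5 Comparison with Shields

In this section, which does not use Theorem 1, we show that a mask can reproduce any shield.

We write LTL using *strict until*: $p\,\mathcal U\,q$ holds at $i$ iff $q$ holds at some $j>i$ and $p$ holds throughout $(i,j)$. This expresses all the usual future operators. For example, $\bigcirc\psi\equiv\bot\,\mathcal U\,\psi$ and $\Box\psi\equiv\psi\wedge\neg(\top\,\mathcal U\,\neg\psi)$. Equivalence now means agreement at every instant of every infinite trace.

A formula is *past over* a set of formulas $\Gamma$ if it is built from members of $\Gamma$ using Boolean connectives, $\ominus$ and $\mathcal S$. We abbreviate $(c\wedge\alpha)\vee(\neg c\wedge\beta)$ as $(c\;?\;\alpha:\beta)$. The first lemma moves one until out of the scope of all past operators.

**Lemma 1** *Let $u=p\,\mathcal U\,q$, where $p$ and $q$ are Boolean combinations of members of $\Gamma$. Every formula $\psi$ that is past over $\Gamma\cup\{u\}$ splits, that is, $\psi\equiv(u\;?\;\psi^1:\psi^0)$ for some $\psi^1,\psi^0$ that are past over $\Gamma$.*

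*Proof.* The formula $u$ splits, as do formulas past over $\Gamma$ and Boolean combinations of formulas that split. It remains to treat $\ominus$ and $\mathcal S$.

Put $k=p\wedge\neg q$. By the definition of $\mathcal U$, the value of $u$ at $i-1$ is the value at $i$ of $u'=(k\;?\;u:q)$. So if $\psi$ splits, then

$$\ominus\psi\equiv(u'\;?\;\ominus\psi^1:\ominus\psi^0)\tag{3}$$

splits too. (Both sides are false at instant $0$.)

Now suppose that $\alpha$ and $\beta$ split, and define

$$B=(k\wedge\alpha)\,\mathcal S\,\beta,\qquad E=(k\wedge\alpha)\,\mathcal S\,(\neg k\wedge\alpha),\qquad C=(k\vee\ominus E)\,\mathcal S\,(\neg k\wedge\ominus B).$$

We claim that

$$\alpha\,\mathcal S\,\beta\;\equiv\;B\vee(E\wedge C).\tag{4}$$

Informally, each failure of $k$ starts a new block of instants. Either the witness lies in the current block ($B$), or $\alpha$ has held throughout this block ($E$) and $\alpha\,\mathcal S\,\beta$ held just before it ($C$). To verify (4), call its right side $D$, and unfold by (1) at any instant:

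| | $B$ | $E$ | $C$ |
|---|---|---|---|
| $k$ true | $\beta\vee(\alpha\wedge\ominus B)$ | $\alpha\wedge\ominus E$ | $\ominus C$ |
| $k$ false | $\beta$ | $\alpha$ | $\ominus B\vee(\ominus E\wedge\ominus C)$ |

Since $\ominus$ distributes over $\wedge$ and $\vee$, both rows give $D\equiv\beta\vee(\alpha\wedge\ominus D)$. This is the recurrence (1), so (4) follows by induction on the instant.

A witness $j$ for $B$ or $E$ at $i$ requires $k$ throughout $(j,i]$, which makes $u$ constant on $[j,i]$. If that constant is $b$, then $\alpha,\beta$ agree with $\alpha^b,\beta^b$ on $[j,i]$. Hence $B$ and $E$ split, with $B^b$ and $E^b$ obtained by substituting $\alpha^b,\beta^b$ for $\alpha,\beta$.

In $C$, the formulas $\ominus E$ and $\ominus B$ matter only at instants where $k$ is false, and there $u'$ agrees with $q$. Rewriting them by (3), with $q$ in place of $u'$, makes $C$ past over $\Gamma$. By (4), $\alpha\,\mathcal S\,\beta$ splits. □

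Next, we remove the untils one at a time.

**Lemma 2** *For every LTL formula $\varphi$ there is a finite set $\Theta$ of PPLTL formulas with the following property. If finite traces $\tau,\tau'$ satisfy the same members of $\Theta$, then for every infinite trace $\eta$, $\tau\eta$ satisfies $\varphi$ iff $\tau'\eta$ does.*

*Proof.* List the until-subformulas of $\varphi$ as $u_1,\dots,u_m$, inner ones first, and let $\Gamma_j=Prop\cup\{u_1,\dots,u_j\}$. The formula $\chi=\top\,\mathcal S\,(\varphi\wedge\neg\ominus\top)$ says, at any instant, that $\varphi$ holds at instant $0$. It is past over $\Gamma_m$.

For $j=m,\dots,1$, use Lemma 1 to replace each component that is past over $\Gamma_j$ by a Boolean combination of $u_j$ and formulas past over $\Gamma_{j-1}$. This turns $\chi$ into a Boolean combination of $u_1,\dots,u_m$ and a finite set $\Theta$ of PPLTL formulas. Evaluate it on $\tau\eta$ at the last instant of $\tau$. The values of the $u_j$ depend only on $\eta$, because until is strict, and those of $\Theta$ depend only on $\tau$. □

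Following Varricchione et al., we give the mask the fluents $Prop=Q_{\mathcal M}\cup L\cup Act$. At each instant, the true fluents are the current abstraction state, the current observation, and the action just performed, if any.

**Theorem 2** *For every shield for a safety property $\varphi$, there is a mask over $Q_{\mathcal M}\cup L\cup Act$ that allows exactly the same actions after every history. Hence every policy learned with this mask satisfies $\varphi$.*

*Proof.* Replace each action atom $a$ in $\varphi$ by $\bigcirc a$. A play satisfies $\varphi$ iff its trace of fluents satisfies the new formula. Let $\Theta$ be the set that Lemma 2 gives for this formula. The *type* of a history is the conjunction of those members of $\Theta\cup Q_{\mathcal M}\cup L$ that its trace satisfies and the negations of the rest. There are finitely many types, and each is a PPLTL formula.

Take two histories of the same type and continue them with the same moves. They share the current abstraction state and observation, so the abstraction passes through the same states, and their traces gain the same letters. By Lemma 2, the same infinite continuations lead to models of $\varphi$. So after each further round, the safety automaton is safe in both plays or in neither. The same continuations therefore lose the game, and the shield allows the same actions after both histories.

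It suffices to let $\varphi_a$ be the disjunction of the types of the histories after which the shield allows $a$. Runs that obey this mask obey the shield, and so satisfy $\varphi$. □

The proof covers every safety property expressible in LTL, including the $\bigcirc,\Box$ fragment considered by Varricchione et al.

## 6 Related Work

Varricchione et al. (2024) introduced PPAM. Both theorems, the product MDP and the choice of fluents in Section 5 are theirs. Their proof of Theorem 1 takes an optimal policy and replaces histories by summaries. An optimal policy may act differently on histories with the same summary, so this step needs the existence theorem of Puterman (1994). Our proof only ever transfers policies from the product to the original problem.

Bacchus, Boutilier, and Grove (1996) extend MDP states with truth values of past formulas in order to handle non-Markovian rewards. The update (2) is also standard in runtime monitoring (Havelund and Roşu 2002). Property $(\ast)$ is a bisimulation condition of the kind studied by Givan, Dean, and Greig (2003).

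Puterman (1994) and Light (2023) obtain optimal Markovian policies from Banach's fixed-point theorem. The argument closest to ours is that of Agarwal et al. (2022, Chapter 1), from which we take the idea of iterating a one-sided inequality along a greedy policy. They first show, using shifted policies, that the optimal continuation value is independent of the past. Our change is to take the supremum over histories as well as policies. This removes their preliminary step, and lets the same inequality prove the reduction.

Gabbay (1989) proved that temporal formulas separate into past, present and future parts. Lemmas 1 and 2 are special cases of separation, and treating untils as atoms to be extracted in turn comes from its proof. The standard presentation (Gabbay, Hodkinson, and Reynolds 1994) uses normal forms and eight elimination cases, whose work is done here by (4). Cutting a word into blocks and reasoning about their boundaries is also familiar from Wilke (1999).

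Zuck (1986) supplies the translation used in the original proof of Theorem 2. Esparza, Rubio, and Sickert (2023) describe its route through the Krohn–Rhodes decomposition. Artale et al. (2026) give singly exponential translations into PPLTL for the fragments with "next" and either "eventually" or "always". We do not try to optimise the size of the mask.

## 7 Conclusions and Future Work

We have proved the optimality and expressiveness theorems for PPAM directly from the definitions. The first follows from a greedy inequality for a supremum over histories, and the second from identity (4). A natural next question is how small the mask in Theorem 2 can be made, since listing all types is likely to be wasteful.
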